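\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[]{A Short Proof of the Error Bounds for Estimating the Ratio of Two Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two proportional functions are observed with normal noise at $n$ points, and their ratio is to be estimated. Markovic and Wang proved that a corrected least squares estimator is consistent and has mean squared loss $O(1/n)$ conditionally on an event of probability $1-O(1/n)$. We derive all three statements together, from one pointwise inequality and one variance bound. The proof is self-contained and evaluates no fourth moments. It needs no property specific to the normal distribution, so it also covers other noise distributions.
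\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

In the measurement of isotope ratios, one has to recover the constant of proportionality between two signals that drift over time (\cite{dodson}, \cite{ludwig}). Markovic and Wang (\cite{mw}) treated this as a nonparametric regression problem and bounded the error of a corrected least squares estimator. The purpose of this note is to give a simpler proof of their main result.

Their model is also known as the functional errors-in-variables model, and their estimator as the method of moments, or adjusted least squares, estimator. Consistency and limit distributions in this setting are studied in \cite{fuller80}, \cite{fuller87} and \cite{senko}. The data are
\begin{equation}\label{eq:model}
x_i=rf_i+z_i,\qquad y_i=f_i+w_i\qquad(i=1,\ldots,n),
\end{equation}
where
\begin{itemize}
\item $f_i=f(t_i)$ are the values of an unknown function at nonrandom points,
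\item $z_i\sim\mathcal{N}(0,\sigma_1^2)$ and $w_i\sim\mathcal{N}(0,\sigma_2^2)$ are all independent, and $\sigma_2$ is known,
\item $r$ is the ratio to be estimated; $r$, $\sigma_1$ and $\sigma_2$ stay fixed as $n$ grows.
\end{itemize}
With $X=(x_1,\ldots,x_n)$ and $Y=(y_1,\ldots,y_n)$, the estimator is
\begin{equation*}
\hat r=\frac{\langle X,Y\rangle}{D},\qquad D=\|Y\|^2-n\sigma_2^2,
\end{equation*}
and we set $\hat r=0$ if $D=0$. The mean of the denominator is $m=\sum_{i=1}^n f_i^2$, which is written $\|\mu_2\|^2$ in \cite{mw}. We assume throughout that $m>0$.

Small values of $D$ make $\E[(\hat r-r)^2]$ infinite (\cite[Proposition 1.1]{mw}). One therefore fixes $\alpha\in(0,1)$ and conditions on the event
\begin{equation*}
A=\{|D|>\alpha m\}.
\end{equation*}
The main result of \cite{mw}, stated there as Lemma 1.2 and Propositions 1.3 and 1.5, says that $A$ is very likely, that the loss given $A$ is small, and that $\hat r$ is consistent.

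\begin{theorem}[Markovic and Wang]\label{thm:main}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Prob(A^c)=O\big((m+n)/m^2\big)$. In particular, $\Prob(A^c)=O(1/n)$ if $m=\Omega(n)$.
\item[(b)] If $m=\Omega(n)$, then $\E\big[(\hat r-r)^2\mid A\big]=O(1/n)$.
\item[(c)] If $m=\Omega(n)$, then $\Prob\big((\hat r-r)^2\leq c\log(n)/n\big)\to1$ for every constant $c>0$.
\end{enumerate}
\end{theorem}

Instead of conditioning on $A$, we charge the estimator a unit penalty when $A$ fails. That is, we consider the loss
\begin{equation*}
L=\begin{cases}(\hat r-r)^2&\text{on }A,\\ 1&\text{on }A^c.\end{cases}
\end{equation*}
Each part of Theorem \ref{thm:main} follows in one line from a bound on the mean of $L$.

\begin{proposition}\label{prop:loss}
There is a constant $K$, depending only on $r$, $\sigma_1$ and $\sigma_2$, such that for every $n$, every $f$ with $m>0$ and every $\alpha\in(0,1)$,
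\begin{equation*}
\E[L]\leq\frac{K(m+n)}{\gamma^2m^2},\qquad\text{where }\gamma=\min(\alpha,1-\alpha).
\end{equation*}
\end{proposition}

\begin{remark}
As in \cite{mw}, we assume neither smoothness of $f$ nor any upper bound on $|f|$ or on $m$.
\end{remark}

{\bf Techniques used in the proofs.} The only earlier proof of Theorem \ref{thm:main} that we know is the one in \cite{mw}. It starts from two exact Gaussian calculations: the fourth moment of $\|Y\|$, expanded as a double sum (Lemma 7.1 there), and the second moment of $\langle X,Y\rangle-rD$, expanded as the square of a sum of four terms (Lemma 7.2). Parts (a), (b) and (c) then receive separate arguments, and the longest of these, for (c), conditions on a second event and on its complement.

Two observations shorten this. First, both on $A$ and off $A$, the loss $L$ is bounded by a multiple of the squared length of the vector $V=(\langle X,Y\rangle-rD,\;D-m)$. This merges the three arguments. Second, although the data enter $V$ quadratically, $V$ is a sum of independent centered terms, the $i$th of which is \emph{affine} in $f_i$. The Cauchy--Schwarz inequality then separates the signal from the noise, and all we need to know about the noise factor is that it is finite. This removes both Gaussian calculations.

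The individual tools are standard. From \cite{mw} we keep the idea of controlling $\langle X,Y\rangle-rD$ and $D-m$ in mean square. Subtracting $r$ times the denominator from the numerator goes back to Fieller (\cite{fieller}), and working with the residuals $x_i-ry_i$ is customary in errors-in-variables theory (\cite{fuller87}). Related second moment bounds for ratios in other models appear in \cite[Proposition 2.4]{comte} and \cite{dgg}. No result of these papers is used in our proofs.

{\bf Outline of the paper.} Section \ref{sec:noise} records what the proof requires of the noise. Section \ref{sec:variance} allows an estimated variance and unequal observation times, and Section \ref{sec:conclusion} concludes. The proofs are in Section \ref{sec:proofs}; the proof of Theorem \ref{thm:main} can be read directly after this introduction.


\section{Discussion on Other Noise Distributions}\label{sec:noise}

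Section 6 of \cite{mw} asks how the estimator behaves when the noise is not normal. Our proof uses only that the pairs $(z_i,w_i)$ are independent copies of a fixed pair $(z,w)$ with
\begin{equation}\label{eq:noise}
\E[z]=\E[w]=\E[zw]=0,\qquad \E[w^2]=\sigma_2^2,\qquad \E[z^2+z^2w^2+w^4]<\infty.
\end{equation}
Hence Theorem \ref{thm:main} and Proposition \ref{prop:loss} hold under \eqref{eq:noise}, with $K$ depending on $r$ and the law of $(z,w)$. For example, when $z$ and $w$ are independent and centered, it suffices that $z$ has a finite variance and $w$ a finite fourth moment.


\section{Variance Estimation and Different Time Values}\label{sec:variance}

In practice $\sigma_2^2$ is replaced by an estimate $\hat\sigma^2$, and the first signal may be sampled at times $p_i\neq t_i$. One then observes $X+h$ in place of $X$, where $h_i=r(f(p_i)-f(t_i))$, and works with
\begin{equation*}
D'=\|Y\|^2-n\hat\sigma^2,\qquad \hat r'=\frac{\langle X+h,Y\rangle}{D'},\qquad A'=\{|D'|>\alpha m\},
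\end{equation*}
again setting $\hat r'=0$ if $D'=0$. Since our bound on $L$ holds pointwise, both changes can be made at once, and $\hat\sigma^2$ may depend on the data in any way.

\begin{proposition}\label{prop:plugin}
Suppose that $m=\Omega(n)$, $\|h\|=O(1)$ and $\E[(\hat\sigma^2-\sigma_2^2)^2]=O(1/n)$. Then Theorem \ref{thm:main} holds with $\hat r'$ and $A'$ in place of $\hat r$ and $A$.
\end{proposition}

\begin{remark}
Taking $\hat\sigma^2=\sigma_2^2$ recovers \cite[Lemma 4.1]{mw}. A difference-based estimator $\hat\sigma^2$ with the required accuracy is given in \cite[Lemma 3.1]{mw}, under the condition $\sum_{i\leq n/2}(f_{2i-1}-f_{2i})^2=O(\sqrt n)$.
\end{remark}


\section{Conclusion}\label{sec:conclusion}

The probability bound, the conditional loss bound and the consistency statement of Markovic and Wang all follow from one estimate of $\E[L]$. That estimate requires only the additivity of variance and the Cauchy--Schwarz inequality. As a result, it extends with little or no extra work to non-normal noise, an estimated variance and unequal observation times. We have not tried to optimize the constant $K$.


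\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Let $V=(\langle X,Y\rangle-rD,\;D-m)\in\mathbb{R}^2$. On $A$, the first coordinate of $V$ has absolute value $|D|\,|\hat r-r|\geq\alpha m|\hat r-r|$. On $A^c$, the second has absolute value at least $(1-\alpha)m$. In both cases,
\begin{equation}\label{eq:pointwise}
L\leq\frac{\|V\|^2}{\gamma^2m^2}.
\end{equation}

The residual $e_i=x_i-ry_i=z_i-rw_i$ contains no signal. Substituting $y_i=f_i+w_i$, write
\begin{equation*}
\xi_i:=(e_iy_i,\;y_i^2-f_i^2)=f_ia_i+b_i,\qquad\text{where } a_i=(e_i,\,2w_i),\quad b_i=(e_iw_i,\,w_i^2).
\end{equation*}
The coordinates of $a_i$ and $b_i$ are fixed polynomials of degree at most two in $(z_i,w_i)$, so $K:=\E\big[\|a_i\|^2+\|b_i\|^2\big]$ is finite and does not depend on $i$, $n$ or $f$.

We have $\sum_i\xi_i=(\langle X,Y\rangle-r\|Y\|^2,\;\|Y\|^2-m)$ and $\E[\xi_i]=\E[b_i]=(-r\sigma_2^2,\,\sigma_2^2)$. Thus $V=\sum_i(\xi_i-\E[\xi_i])$ is a sum of independent centered vectors, and
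\begin{equation}\label{eq:variance}
\E\big[\|V\|^2\big]=\sum_{i=1}^n\E\big[\|\xi_i-\E[\xi_i]\|^2\big]\leq\sum_{i=1}^n\E\big[\|f_ia_i+b_i\|^2\big]\leq K\sum_{i=1}^n(f_i^2+1)=K(m+n).
\end{equation}
The last inequality is Cauchy--Schwarz: $\|f_ia_i+b_i\|^2\leq(f_i^2+1)(\|a_i\|^2+\|b_i\|^2)$. Taking expectations in \eqref{eq:pointwise} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) holds because $\Prob(A^c)\leq\E[L]$. Now let $m=\Omega(n)$, so that $\E[L]=O(1/n)$, and take $n$ large enough that $\E[L]\leq1/2$ and $\delta:=c\log(n)/n\in(0,1)$. Then $\Prob(A)\geq1/2$, and (b) follows from
\begin{equation*}
\E\big[(\hat r-r)^2\mid A\big]\leq\frac{\E[L]}{\Prob(A)}\leq2\,\E[L].
\end{equation*}
Since $L=1>\delta$ on $A^c$, Markov's inequality gives (c):
\begin{equation*}
\Prob\big((\hat r-r)^2>\delta\big)\leq\Prob(L>\delta)\leq\frac{\E[L]}{\delta}=O\left(\frac{1}{\log n}\right).\qedhere
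\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
Define $L'$ from $\hat r'$ and $A'$ as $L$ was defined from $\hat r$ and $A$. The argument for \eqref{eq:pointwise} gives $L'\leq\|V'\|^2/(\gamma m)^2$, where
\begin{equation*}
V'=(\langle X+h,Y\rangle-rD',\;D'-m)=V+(\langle h,Y\rangle,\,0)+n(\hat\sigma^2-\sigma_2^2)\,(r,-1).
\end{equation*}
Each of the three terms on the right has mean squared length $O(m+n)$. For the first this is \eqref{eq:variance}, for the second it follows from $\E[\langle h,Y\rangle^2]\leq\|h\|^2(m+n\sigma_2^2)$, and for the third it follows from the hypothesis on $\hat\sigma^2$. Hence $\E[L']=O((m+n)/m^2)$, and the proof of Theorem \ref{thm:main} applies with $L'$ in place of $L$.
\end{proof}


\end{document}
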